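# Sharp existence conditions for constrained mean field games with Grushin type dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon deterministic mean field games with quadratic control cost and continuous nonlocal couplings. The agents are confined to a compact set $\Sigma$ and follow Grushin type dynamics of exponent $\nu>0$. We begin with the control problem of a single agent. The closed graph property for all costs, and the continuity of the value function for all costs, are both equivalent to one *recovery property* of $\Sigma$. In the plane, we reduce this property to explicit integral tests when $\Sigma$ has a continuous boundary or is subanalytic.

We then turn to the game. A relaxed equilibrium is a measure on curves whose support consists of optimal curves. For a given initial distribution, one exists for every coupling if and only if the support of that distribution has the recovery property. Otherwise, existence fails on a nonempty open set of couplings. In the plane, relaxed equilibria exist for all data if $\partial\Sigma$ is in the little Hölder class of order $\nu$, and this can fail in the Hölder class of the same order. For $\nu=1$, this covers every $C^1$ domain but not every Lipschitz domain.

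## 1. Introduction

This paper concerns deterministic mean field games in which each agent stays in a compact set $\Sigma\subset\mathbb R^2$ and moves according to
$$\dot y_1=\alpha_1,\qquad \dot y_2=|y_1|^\nu\alpha_2,\tag{1.1}$$
where $\nu>0$. The underlying vector fields are those of Baouendi [5] and Grushin [11]. They allow no vertical motion on the axis $Z=\{x_1=0\}$. An agent starting at time $t$ minimizes
$$\int_t^T\Big[\frac{|\alpha(s)|^2}{2}+\ell(y(s),s)\Big]ds+g(y(T)),\tag{1.2}$$
and in the game $\ell$ and $g$ depend on the distribution of the population.

We first examine the control problem. Cutrì, Mannucci, Marchi and Tchou [7] proved that optimal curves have a closed graph under the hypothesis

**(H)** *every point of $\Sigma$ has the approximation property or is unreachable.*

The terms are recalled in Section 1.1. They verified (H) in several examples, and for locally $x_1$-convex sets containing suitable segments and power curves. For smooth domains, their conditions are $x_1$-convexity, a boundary of class $C^{\lfloor\nu+1/2\rfloor+1}$, and flatness at characteristic points [7, Remark 5.2].

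We identify the exact condition behind the closed graph property, and then compute it. For a set with continuous boundary, it is decided by the integral of $w^{-\nu}$ along inward rays, where $w$ measures how far from $Z$ one can get by moving horizontally (Theorem 3.1). The closest geometric results we know are the Dini type sufficient condition of Balogh and Monti [4] for accessibility in the Heisenberg group, and the study of John domains for diagonal vector fields by Monti and Morbidelli [17]. Our problem differs in that inaccessible boundary points are allowed.

Our main application is to mean field games, introduced by Lasry and Lions [13]. For state constraints, Cannarsa and Capuani [6] defined a relaxed equilibrium as a measure on curves whose support consists of optimal curves. They proved existence in $C^2$ domains for $\dot y=\alpha$. Control of the acceleration was treated in [1]. For (1.1), existence under (H) is the main theorem of [7].

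One may instead require only that almost every curve be optimal. This weaker notion belongs to Cournot–Nash theory, where existence does not need continuity in the player's type; see Balder [3], and [15] for potential games. Gianatti, Mierez and Silva [10] recently used it to prove convergence of a numerical scheme for nondegenerate dynamics in quasiconvex domains.

Our main result, Theorem 6.1, replaces (H) by a strictly weaker condition on the pair $(\Sigma,\operatorname{supp}m_0)$, where $m_0$ is the initial distribution. This condition is **necessary and sufficient** for a relaxed equilibrium to exist for every coupling. It is also necessary and sufficient for the stability, for every coupling, of the weaker equilibria as the initial distribution varies within $\operatorname{supp}m_0$. The theorem holds for any driftless system with continuous coefficients, in any dimension.

Theorem 6.2 draws the following consequences for existence with all data.

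- In the plane, a boundary of little Hölder class $c^\nu$ suffices, with no convexity or flatness. Hölder regularity of order exactly $\nu$ does not suffice.
- Planar sets with continuous boundary, and planar subanalytic sets, are completely classified.
- In higher dimension, with at least two degenerate directions, existence holds in every smooth domain if and only if $\nu<2$.

The rest of this section fixes the setting. Section 2 characterizes the closed graph property. Section 3 contains the geometric criteria, and Section 4 treats the value function. Section 5 gives the examples that show sharpness. The game is studied in Section 6.

### 1.1. Setting of the control problem

Let $T>0$, let $\Sigma\subset\mathbb R^N$ be nonempty and compact, and let $A$ be a continuous matrix field. Put $\Lambda=1+\max_\Sigma\|A\|$. A *trajectory* is a pair $(y,\alpha)$ with $\alpha\in L^1$, with $y$ absolutely continuous and $\Sigma$-valued, and with $\dot y=A(y)\alpha$ a.e. Its *length* is $\|\alpha\|_{L^1}$. The *Grushin plane* is the case (1.1). Sections 2 and 4 and Theorem 6.1 hold for general $A$.

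Let $X=C([0,T];\Sigma)$, with the uniform distance. For $y\in X$, let $E(y)$ be the least value of $\frac12\|\alpha\|_{L^2}^2$ among the controls of $y$, and $+\infty$ if there is none. Set
$$\Gamma[x]=\{y\in X: y(0)=x,\ E(y)<\infty\},\qquad \Gamma_C=\{y\in X:E(y)\le C^2/2\}.$$
By Ascoli's theorem and weak compactness in $L^2$, each $\Gamma_C$ is compact. Hence $E$ is lower semicontinuous.

Let $\mathcal F$ be the space of functionals
$$F(y)=\int_0^T\ell(y(t),t)\,dt+g(y(T)),\qquad \ell\in C(\Sigma\times[0,T]),\quad g\in C(\Sigma),$$
with the supremum norm on $X$. Define $v_F(x)=\min_{\Gamma[x]}(E+F)$. A curve $y$ is *$\eta$-optimal* for $F$ if $E(y)+F(y)\le v_F(y(0))+\eta$, and *optimal* if this holds with $\eta=0$.

Comparison with a constant curve gives $E(y)\le2\|F\|$ for optimal $y$. By compactness, $v_F$ is lower semicontinuous. Also $|v_F-v_{F'}|\le\|F-F'\|$, so a curve optimal for $F'$ is $2\|F-F'\|$-optimal for $F$.

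Let $d(x,z)\in[0,\infty]$ be the infimum of the lengths of trajectories from $x$ to $z$. If it is finite, then reparametrization, compactness and the Cauchy–Schwarz inequality give
$$\min\{\|\alpha\|_{L^2}^2:(y,\alpha)\text{ joins $x$ to $z$ in time }\tau\}=d(x,z)^2/\tau,\tag{1.3}$$
and minimizers have constant $|\alpha|$. The function $d$ is a lower semicontinuous extended distance, and $|x-z|\le\Lambda d(x,z)$. We write $D(x,r)=\{z:d(x,z)\le r\}$. Convergence of points, and the balls $B_r(x)$, are always Euclidean.

Following [7], a point $x\in\Sigma$

- is *reachable* if $d(x^n,x)\to0$ whenever $\Sigma\ni x^n\to x$;
- is *unreachable* if $d(x,z)=\infty$ for all $z\ne x$;
- has the *approximation property* if, for every $\Sigma\ni x^n\to x$ and every trajectory $(y,\alpha)$ from $x$ with $\alpha\in L^2(0,T)$, there are trajectories $(y^n,\alpha^n)$ from $x^n$ with $y^n\to y$ uniformly and $\|\alpha^n\|_{L^2}\to\|\alpha\|_{L^2}$.

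A point may be neither reachable nor unreachable.

## 2. Closed graph property

In this section we characterize the closed graph property along a single sequence of starting points.

**Definition 2.1.** A sequence $x^n\to x$ in $\Sigma$ has the *recovery property* if every $y\in\Gamma[x]$ is the uniform limit of curves $y^n\in\Gamma[x^n]$ with $E(y^n)\to E(y)$. A closed set $S\subset\Sigma$ has the recovery property if all its convergent sequences do. The curves need not stay in $S$.

By lower semicontinuity, it is enough to check $\limsup_n E(y^n)\le E(y)$.

**Proposition 2.1.** *For a sequence $x^n\to x$ in $\Sigma$, the following are equivalent.*

*(a) The sequence has the recovery property.*

*(b) If $F_n\to F$ in $\mathcal F$ and $y^n\in\Gamma[x^n]$ is optimal for $F_n$, then every cluster point of $(y^n)$ is optimal for $F$.*

*(c) For all $F\in\mathcal F$ and $\eta>0$, there are $y^n\in\Gamma[x^n]$ which, together with all their cluster points, are $\eta$-optimal for $F$.*

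*(d) $v_F(x^n)\to v_F(x)$ for every $F\in\mathcal F$.*

The passage from (a) to (b) is the usual argument; see [6], [7, Proposition 2.1] and [14, Lemma 3.1]. For the converse we use a discrete form of the envelope formula (compare [16]) and a Moreau–Yosida penalization (compare [8, Chapter 9]).

*Proof.* (a)⇒(d). Approximating an optimal curve from $x$ gives $\limsup_n v_F(x^n)\le v_F(x)$, and $v_F$ is lower semicontinuous.

(d)⇒(b). A cluster point $y$ satisfies $E(y)+F(y)\le\lim_n v_{F_n}(x^n)=v_F(x)$.

(b)⇒(c). Take $y^n$ optimal for $F$.

(c)⇒(d). Fix $F$, an integer $q\ge1$ and $\eta>0$. For $j=0,\dots,q$, put $v_j=v_{jF/q}$, and let $y^{n,j}$ be given by (c) for $jF/q$. Pass to a subsequence along which $v_F(x^n)$ tends to its upper limit and $y^{n,j}\to y^j$ for every $j$. Using each curve as a competitor for a neighbouring value of $j$, we get
$$v_{j+1}(x^n)\le v_j(x^n)+\eta+\frac{F(y^{n,j})}q,\qquad v_{j-1}(x)\le v_j(x)+\eta-\frac{F(y^j)}q.$$
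Sum the first inequality over $0\le j<q$ and the second over $1\le j\le q$. Since $v_0\equiv0$,
$$\limsup_n v_F(x^n)\le v_F(x)+2q\eta+\frac{F(y^0)-F(y^q)}q\le v_F(x)+2q\eta+\frac{2\|F\|}q.$$
Let $\eta\to0$, then $q\to\infty$, and use lower semicontinuity.

(d)⇒(a). Given $y\in\Gamma[x]$, put $F_k(z)=k\int_0^T|z-y|^2dt$. Then $F_k\in\mathcal F$ and $v_{F_k}(x)\le E(y)$. By (d), there are $k_n\to\infty$ with $\limsup_n v_{F_{k_n}}(x^n)\le E(y)$. The corresponding optimal curves $y^n\in\Gamma[x^n]$ satisfy $\limsup_n E(y^n)\le E(y)$ and converge to $y$ in $L^2$. They lie in a compact set $\Gamma_C$, so the convergence is uniform. ∎

**Lemma 2.1.** *Let $x^n\to x$ in $\Sigma$.*

*(i) If $x$ is unreachable or $d(x^n,x)\to0$, the sequence has the recovery property.*

*(ii) If it has the recovery property and $d(x,z)<\infty$, there are $z^n\to z$ with $\limsup_n d(x^n,z^n)\le d(x,z)$.*

*Proof.* (i) We argue as in [7, Section 2]. If $x$ is unreachable, $\Gamma[x]$ contains only the constant curve, and we take $y^n\equiv x^n$. In the other case, go from $x^n$ to $x$ in time $\delta_n=d(x^n,x)$, and then follow $y$ rescaled to $[\delta_n,T]$. These curves converge to $y$, and their energy is at most $\delta_n/2+TE(y)/(T-\delta_n)$.

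(ii) Approximate a minimizer $y$ in (1.3) with $\tau=T$, and put $z^n=y^n(T)$. Then $d(x^n,z^n)^2\le2TE(y^n)\to d(x,z)^2$. ∎

For $S=\Sigma$ the property has a purely metric form.

**Proposition 2.2.** *The following are equivalent.*

*(a) $\Sigma$ has the recovery property.*

*(b) For each $r>0$, the map $x\mapsto D(x,r)$ is continuous on $\Sigma$ for the Euclidean Hausdorff distance.*

*(c) Hypothesis (H) holds.*

*Proof.* Throughout, let $x^n\to x$.

(a)⇒(b). Since $d$ is lower semicontinuous, cluster points of sequences $z^n\in D(x^n,r)$ lie in $D(x,r)$. Conversely, given $z\in D(x,r)$, take $z^n$ from Lemma 2.1(ii). If $d(x^n,z^n)>r$, replace $z^n$ by the point at distance $r$ from $x^n$ on a minimizing trajectory. The new points still tend to $z$. As $\Sigma$ is compact, Hausdorff convergence follows.

(b)⇒(a). Fix $y\in\Gamma[x]$ and an integer $q\geq1$. Put $\tau=T/q$, $t_i=i\tau$ and $r_i=d(y(t_i),y(t_{i+1}))$. Starting from $z^{n,0}=x^n$, choose inductively $z^{n,i+1}\in D(z^{n,i},r_i)$ with $z^{n,i+1}\to y(t_{i+1})$. Join consecutive points by minimizers in (1.3). The resulting curves satisfy
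$$E(y^n)\le\sum_i\frac{r_i^2}{2\tau}\le E(y),\qquad\limsup_n\|y^n-y\|_\infty\le2\Lambda\sqrt{2\tau E(y)}.$$
A diagonal argument in $q$ gives (a).

(c)⇒(a). If $x$ is unreachable, use Lemma 2.1(i). Otherwise, apply the approximation property to the control that realizes $E(y)$.

(a)⇒(c). Suppose $x$ is not unreachable, and let $(y,\alpha)$ start from $x$ with $\alpha\in L^2$. Put $\kappa=\|\alpha\|_{L^2}^2-2E(y)\ge0$. Take $y^n$ from Definition 2.1, with their minimal controls. If $\kappa=0$ we are done.

Let $\kappa>0$. By Lemma 2.1(ii), a nonconstant trajectory starts from $x^n$ for large $n$. Going out and back along it gives a loop of length $\lambda_n\in(0,1/n]$. Run this loop at constant speed in time $\delta_n=\lambda_n^2/\kappa$, so that its control has squared $L^2$ norm $\kappa$. Then follow $y^n$ rescaled to $[\delta_n,T]$. These curves converge to $y$, and the squared norms of their controls tend to $\kappa+2E(y)=\|\alpha\|_{L^2}^2$. ∎

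## 3. Necessary and sufficient conditions for the reachability property

Until Section 3.3 we work in the Grushin plane. An absolutely continuous path in $\Sigma$ has length at most $\int(|\dot y_1|+|\dot y_2||y_1|^{-\nu})$, where the second term is zero when $\dot y_2=0$.

Interior points of $\Sigma$ are reachable. Indeed, from a nearby point one moves horizontally to a fixed vertical line close to the target and different from $Z$, then vertically, then horizontally again.

**Lemma 3.1.** *Suppose all points of $\Sigma\setminus Z$ are reachable. A sequence $x^n\to x$ has the recovery property if and only if $x$ is unreachable or $d(x^n,x)\to0$.*

*Proof.* Sufficiency is Lemma 2.1(i). Conversely, assume the recovery property, and suppose $x$ is not unreachable. Then arbitrarily short nonconstant trajectories start from $x$. A trajectory contained in $Z$ is constant, so for each $\varepsilon>0$ there is $z\notin Z$ with $d(x,z)\le\varepsilon$. With $z^n$ as in Lemma 2.1(ii),
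$$d(x^n,x)\le d(x^n,z^n)+d(z^n,z)+d(z,x)\le2\varepsilon+o(1).\qquad∎$$

### 3.1. Sets with continuous boundary

We say that $\Sigma$ has *continuous boundary* if, near each boundary point and in suitable orthonormal coordinates, it is the epigraph of a continuous function. Other regularity classes of boundaries are defined in the same way.

Each $\bar x\in\partial\Sigma$ then has an *inward vector* $\xi\neq0$, meaning that for some $\rho>0$
$$x+t\xi\in\operatorname{int}\Sigma\qquad\text{for all }x\in\Sigma\cap B_\rho(\bar x),\ 0<t\le\rho.\tag{3.1}$$
If $x^n\to\bar x$ and $0<\delta\le\rho$, then $d(x^n+\delta\xi,\bar x+\delta\xi)\to0$, because interior points are reachable. Hence, provided $d(\bar x,\bar x+\delta\xi)\to0$ as $\delta\to0$, the triangle inequality gives
$$\limsup_n d(x^n,\bar x)=\lim_{\delta\to0}\limsup_n d(x^n,x^n+\delta\xi).\tag{3.2}$$
If $\bar x\notin Z$, or if $\xi$ is horizontal, then $d(x,x+\delta\xi)\le C\delta$ for $x$ near $\bar x$ and small $\delta$. In these cases $\bar x$ is reachable. In particular, Lemma 3.1 applies.

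Call $\bar x\in\partial\Sigma\cap Z$ *critical* if it has no horizontal inward vector. At a critical point, fix any inward vector with $|\xi_2|=1$. For $z\in\Sigma$, let $w(z)$ be the maximum of $|x_1|$ on the maximal horizontal segment of $\Sigma$ through $z$. The function $w$ is upper semicontinuous because $\Sigma$ is closed. Define
$$W(x,\delta)=\int_0^\delta\frac{dt}{w(x+t\xi)^\nu}.$$
By (3.1), the integrand is bounded on compact subsets of $(0,\rho]$. So the finiteness of $W(\bar x,\delta)$ does not depend on $\delta\in(0,\rho]$.

**Theorem 3.1.** *Let $\Sigma$ have continuous boundary.*

*(i) A critical point $\bar x$ is unreachable if and only if $W(\bar x,\delta)=\infty$.*

*(ii) A closed set $S\subset\Sigma$ has the recovery property if and only if, at every critical point $\bar x\in S$,*
$$W(\bar x,\delta)=\infty\qquad\text{or}\qquad\lim_{\delta\to0}\ \limsup_{S\ni x\to\bar x}W(x,\delta)=0.\tag{W}$$

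The upper limit includes the value $x=\bar x$. The proof rests on a two-sided estimate.

**Lemma 3.2.** *Let $\bar x$ be critical. There are $c,C>0$ such that, for $x\in\Sigma\cap B_{\rho/4}(\bar x)$ and $\delta|\xi|+\delta^{1/(1+\nu)}\le\rho/4$,*
$$\min\{c,W(x,\delta)\}\le d(x,x+\delta\xi)\le5^\nu W(x,\delta)+C\delta^{1/(1+\nu)}.$$

*Proof.* After a vertical translation and a reflection, $\bar x=0$ and $\xi=(a,1)$. We record a consequence of (3.1).

(P) If $y$ is a path in $\Sigma\cap B_{\rho/2}(0)$ with $y_2\le h\le\rho/2$, then $y+(h-y_2)\xi$ is a path in $\Sigma$ at height $h$. It therefore lies in a single horizontal segment of $\Sigma$.

*Step 1: lower bound.* Let $(y,\alpha)$ start from $x$, stay in $B_{\rho/2}(0)$ and attain the height $x_2+\delta$. The function $H(s)=\max_{[0,s]}y_2$ is absolutely continuous and nondecreasing. For a.e. $s$ with $\dot H(s)>0$, we have $y_2(s)=H(s)$ and $\dot y_2(s)=\dot H(s)$. For such $s$, (P) puts $y(s)$ on the horizontal segment through $x+(H(s)-x_2)\xi$. Thus
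$$\dot H\le w\big(x+(H-x_2)\xi\big)^\nu|\alpha|\quad\text{a.e.}$$
Changing variables, we obtain
$$\|\alpha\|_{L^1}\ge W(x,\delta).\tag{3.3}$$
A trajectory from $x$ that leaves $B_{\rho/2}(0)$ has length at least $c=\rho/(4\Lambda)$. This proves the lower bound.

*Step 2: upper bound.* Put $\varepsilon=\delta^{1/(1+\nu)}$ and $p(t)=x_1+at$. For $0<t\le\delta$, let $I(t)$ be the component of $0$ in
$$\{\sigma\in[-\varepsilon,\varepsilon]:x+t\xi+(\sigma,0)\in\Sigma\},$$
and let $r(t)=\max_{\sigma\in I(t)}|\sigma|$. By (3.1), the intervals $I(t)$ increase with $t$, and $r(t)>0$. If $r(t)<\varepsilon$, then $w(x+t\xi)\le|p(t)|+r(t)$. So in all cases
$$(|p(t)|+r(t))^{-\nu}\le w(x+t\xi)^{-\nu}+\varepsilon^{-\nu}.\tag{3.4}$$

For $k\ge0$, put $r_k=2^{-k}\varepsilon$ and $T_k=\{t:r_k\le r(t)<2r_k\}$. These intervals partition $(0,\delta]$. Since $I(t)$ increases, some $\sigma_k\in\{-r_k,r_k\}$ lies in $I(t)$ for all $t\in T_k$. Since $p$ is affine, $T_k'=\{t\in T_k:|p(t)|\le r_k/2\}$ is also an interval.

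Fix $\tau\in(0,\delta)$. Only finitely many $T_k$ meet $[\tau,\delta]$. Follow the ray $x+t\xi$ for $\tau\le t\le\delta$, with a detour on each nondegenerate interval $T_k'\cap[\tau,\delta]$. The detour moves horizontally by $\sigma_k$, continues parallel to $\xi$, and returns horizontally. This path lies in the closed set $\Sigma$.

For a.e. $t$, its distance from $Z$ at height $x_2+t$ is at least $(|p(t)|+r(t))/5$. On $T_k'$, the distance is at least $r_k/2$, while $|p|+r\le5r_k/2$. On $T_k\setminus T_k'$, the distance is $|p|$, while $r\le4|p|$.

The horizontal pieces have total length at most $\sum_k2r_k=4\varepsilon$. By (3.4),
$$d(x+\tau\xi,x+\delta\xi)\le4\varepsilon+|a|\delta+5^\nu\big(W(x,\delta)+\delta\varepsilon^{-\nu}\big).$$
Note that $\delta\varepsilon^{-\nu}=\varepsilon$. Let $\tau\to0$ and use the lower semicontinuity of $d$. ∎

*Proof of Theorem 3.1.* (i) Keep the normalization above. If $W(0,\delta)<\infty$, Lemma 3.2 gives $d(0,\delta\xi)\to0$ as $\delta\to0$. In particular, $0$ is not unreachable.

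Suppose $W(0,\delta)=\infty$, and let $y$ be a trajectory from $0$ inside $B_{\rho/2}(0)$. By (3.3), $y_2\le0$. For any $s$ and small $t>0$, (P) with $h=t$ gives
$$w(t\xi)\ge|y_1(s)-ay_2(s)+at|.$$
Divergence of $W$ forces $y_1(s)=ay_2(s)$, that is, $y(s)=y_2(s)\xi$. If $y_2(s)<0$, then $0$ is an interior point by (3.1), which is false. Thus $y\equiv0$, and $0$ is unreachable.

(ii) By Lemma 3.1 and (i), only sequences $x^n$ tending to a critical point $\bar x$ with $W(\bar x,\delta)<\infty$ matter. For these, recovery means $d(x^n,\bar x)\to0$. By (3.2) and Lemma 3.2, this is equivalent to
$$\lim_{\delta\to0}\limsup_nW(x^n,\delta)=0.\tag{3.5}$$
The second alternative in (W) implies (3.5) for all sequences in $S$ tending to $\bar x$. If that alternative fails, there are $\theta>0$ and $S\ni x^n\to\bar x$ with $W(x^n,1/n)\ge\theta$. Since $W$ is nondecreasing in $\delta$, (3.5) fails for this sequence. ∎

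We now derive conditions that can be read off the boundary. A function is of *class $c^\nu$* if it is $C^k$, where $k=\lfloor\nu\rfloor$, and
$$|f^{(k)}(s)-f^{(k)}(s')|=o(|s-s'|^{\nu-k})\quad\text{locally uniformly as }|s-s'|\to0.$$
For integer $\nu$ this is simply $C^\nu$. A set is *$x_1$-convex* if its horizontal sections are intervals.

**Proposition 3.1.** *The set $\Sigma$ has the recovery property in each of these cases:*

*(i) its boundary is of class $c^\nu$;*

*(ii) it is $x_1$-convex and has continuous boundary.*

*Proof.* We check (W) at a critical point, normalized so that $\bar x=0$ and $\xi=(a,1)$.

(i) If $\nu<1$, take $\xi$ in the direction in which $\Sigma$ is a $c^\nu$ epigraph. When $a\ne0$, the bound $w(x+t\xi)\ge|x_1+at|$ gives $W(x,\delta)\le C\delta^{1-\nu}$, and (W) holds. If $\nu\ge1$, the tangent at a critical point is horizontal, and the implicit function theorem applies. So in all remaining cases we may assume that $\xi=(0,1)$ and that, near $0$,
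$$\Sigma=\{x_2\ge f(x_1)\},\qquad f(s)=Q(s)+o(|s|^\nu).$$
Here $Q$ is a polynomial of degree at most $\nu$ with $Q(0)=0$.

We claim that, for some small $s_0>0$, one of the following holds as $s\to0^+$:
$$\text{(A)}\quad\max_{[0,s]}f-f(s)=o(s^\nu),\qquad\qquad\text{(B)}\quad\max_{[s,s_0]}f-f(s)=o(s^\nu).$$
If $Q$ is nondecreasing immediately to the right of $0$, then (A) holds. Otherwise its lowest-order term is $-bs^k$, with $b>0$ and $1\le k\le\nu$. Choose $s_0$ so that, on $[0,s_0]$, $Q$ decreases and $\frac23b\sigma^k\le-f(\sigma)\le\frac43b\sigma^k$. Then $f(\sigma)\le f(s)+o(s^\nu)$ for $s\le\sigma\le2s$, and $f(\sigma)\le f(s)$ for $2s\le\sigma\le s_0$. This gives (B).

Let $x=(s,h)\in\Sigma$ tend to $0$ with $s>0$. On the vertical ray above $x$ we have $w\ge s$. Since $h\ge f(s)$, the heights below the maximum in (A) or (B) contribute $o(s^\nu)/s^\nu=o(1)$ to $W(x,\delta)$. At greater heights $t$, we have $t\ge0$ and $w(s,t)=w(0,t)$ in case (A), and $w(s,t)\ge s_0$ in case (B). Hence, for small $\delta$,
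$$W(x,\delta)\le o(1)+W(0,\delta+|h|)+\delta s_0^{-\nu}.$$
The side $s<0$ is treated in the same way, and the bound is immediate for $s=0$. If $W(0,\delta)<\infty$, the second alternative in (W) follows.

(ii) Here $w$ depends only on the height. If $x_2\ge0$ on $\Sigma\cap B_\rho(0)$, then $W(x,\delta)\le W(0,\delta+x_2)$, which gives (W). Otherwise (3.1) provides an interior point at height $0$. Then $w$ is bounded below at heights near $0$, so $W(x,\delta)\le C\delta$. ∎

### 3.2. Subanalytic sets

Let $\Sigma$ be compact and subanalytic, for instance semialgebraic. Its interior may be empty. Fix $\bar x\in\Sigma$.

The cell decomposition and monotonicity theorems [9, Section 4] give the following description. The section of $\Sigma$ at height $\bar x_2$ is a finite union of points and intervals. For small $h>0$, the set $\Sigma\cap\{0<|x_2-\bar x_2|\le h\}$ has finitely many components. Each has the form
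$$\{(s,\bar x_2\pm t):0<t\le h,\ \varphi_-(t)\le s\le\varphi_+(t)\}$$
for one choice of sign. The functions $\varphi_-\le\varphi_+$ are $C^1$ and monotone, and $\max(|\varphi_-|,|\varphi_+|)\equiv|\varphi|$ for one $\varphi\in\{\varphi_-,\varphi_+\}$.

The components whose closure contains $\bar x$ are the *branches* at $\bar x$. A branch is *wide* if $|\varphi|^{-\nu}$ is integrable near $t=0$, and *thin* otherwise. Near $\bar x$, the set $\Sigma$ is the union of the branches and of the maximal horizontal segment $I_{\bar x}$ through $\bar x$. A thin branch has $\varphi_\pm(0^+)=0$, so it can occur only at points of $Z$.

**Theorem 3.2.** *Let $\Sigma\subset\mathbb R^2$ be compact and subanalytic.*

*(i) A point is reachable if and only if all its branches are wide.*

*(ii) A point $\bar x$ is unreachable if and only if all its branches are thin and $I_{\bar x}=\{\bar x\}$.*

*(iii) $\Sigma$ has the recovery property if and only if every point of $\Sigma\cap Z$ is of one of these two types. This holds if every $\bar x\in\Sigma\cap Z$ has arbitrarily small neighbourhoods $V$ in $\Sigma$ with $V\setminus\{\bar x\}$ connected.*

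*Proof.* Let $x=(s,\bar x_2\pm t)$ tend to $\bar x$ in a wide branch. We show that $d(x,\bar x)\to0$.

If $\varphi_-(0^+)<\varphi_+(0^+)$, choose $s'\ne0$ strictly between these limits and arbitrarily close to $\bar x_1$. For small $t$, a path through the vertical line $x_1=s'$ gives
$$d(x,\bar x)\le|s-s'|+t|s'|^{-\nu}+|s'-\bar x_1|.$$
Otherwise $\varphi_\pm(0^+)=\bar x_1$. As in [7, Lemma 3.1], move horizontally to the graph of $\varphi$ and follow it to $\bar x$. This gives
$$d(x,\bar x)\le|s-\varphi(t)|+|\varphi(t)-\bar x_1|+\int_0^t|\varphi|^{-\nu}\to0.$$

A trajectory that passes from level $t'$ to level $t$ inside a branch has length at least $\int_{t'}^t|\varphi|^{-\nu}$. So no trajectory can enter a thin branch directly from the line $x_2=\bar x_2$. A trajectory from $\bar x$ to such a branch must therefore meet $\{|x_2-\bar x_2|=h\}$. Thus $d(\bar x,\cdot)\ge h/\Lambda$ on thin branches.

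These two facts prove (i). They also prove (ii), because a point that is not unreachable has other points at arbitrarily small $d$-distance.

By (i), all points off $Z$ are reachable, so Lemma 3.1 gives the equivalence in (iii). Finally, a thin branch is relatively open and closed in $V\setminus\{\bar x\}$ for small $V$. If this set is connected, it lies in that branch, and (ii) applies. ∎

### 3.3. Higher dimension

For $y=(y',y'')\in\mathbb R^{N_1}\times\mathbb R^{N_2}$, with $N_1,N_2\ge1$, consider
$$\dot y'=\alpha',\qquad\dot y''=|y'|^\nu\alpha''.\tag{3.6}$$

**Proposition 3.2.** *Suppose $\partial\Sigma$ is of class $C^{1,\theta}$, with $0<\theta\le1$ and $\nu<1+\theta$. Then every point of $\Sigma$ is reachable for (3.6).*

*Proof.* Interior points are reachable as before, so (3.2) remains valid. Let $\bar x\in\partial\Sigma$ have inner unit normal $\xi$. If $\bar x'\ne0$, apply (3.2) with $\xi$. If $\xi'\ne0$, apply it with the inward vector $(\xi',0)$. In both cases the inward segments have length $O(\delta)$.

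Suppose $\bar x'=0$ and $\xi'=0$. For $x\in\Sigma$ near $\bar x$, choose a unit vector $\omega\in\mathbb R^{N_1}$ with $x'\in\mathbb R\omega$. The plane $\Pi$ through $x$ spanned by $(\omega,0)$ and $\xi$ is a copy of the Grushin plane. Step 2 of Lemma 3.2 used only (3.1) and closedness. It therefore applies to $\Sigma\cap\Pi$, with constants independent of $x$.

Locally, $\Sigma=\{\psi\ge0\}$ with $\psi\in C^{1,\theta}$ and $\partial_\xi\psi\ge1$. For each small $t>0$, one choice of sign gives
$$\psi(x+t\xi\pm\sigma(\omega,0))\ge t-C\sigma^{1+\theta}\quad\text{for small }\sigma\ge0.$$
Hence $w(x+t\xi)\ge ct^{1/(1+\theta)}$ in $\Sigma\cap\Pi$. It follows that, uniformly in $x$,
$$d(x,x+\delta\xi)\le C\big(\delta^{1-\nu/(1+\theta)}+\delta^{1/(1+\nu)}\big).$$
We conclude by (3.2). ∎

## 4. The value function

Let $u(x,t)$ be the minimum of (1.2) over trajectories with $y(t)=x$. In [7, Theorem 4.1], joint continuity of $u$ is obtained from a uniform reachability assumption. The exact condition is the following.

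**Theorem 4.1.** *A closed set $S\subset\Sigma$ has the recovery property if and only if the restriction of $u$ to $S\times[0,T]$ is continuous for all continuous $\ell$ and $g$.*

*Proof.* Continuity at $t=0$ implies recovery, by Proposition 2.1. Conversely, a linear change of time shows that the recovery property does not depend on the time interval. So Proposition 2.1 makes $u(\cdot,t)$ continuous on $S$ for $t<T$, and $u(\cdot,T)=g$.

It remains to prove continuity in time, uniformly in $x$. Let $t<t+\tau\le T$. Waiting at $x$ gives $u(x,t)\le u(x,t+\tau)+\tau\|\ell\|_\infty$. For the reverse bound, delay an optimal trajectory for $(x,t)$ by $\tau$ and stop it at time $T$. Its energy does not increase. Its endpoint moves by at most $C\sqrt\tau$, where $C=2\Lambda(T\|\ell\|_\infty+\|g\|_\infty)^{1/2}$. If $\omega$ is a common modulus of continuity of $\ell$ and $g$, then
$$u(x,t+\tau)\le u(x,t)+\tau\|\ell\|_\infty+T\omega(\tau)+\omega(C\sqrt\tau).\qquad∎$$

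## 5. Examples and counterexamples

The first three examples lie in the Grushin plane.

**Example 5.1.** Let $\Sigma$ have continuous boundary and coincide near $0$ with $\{x_2\ge|x_1|^\beta\}$, where $\beta>0$. There $w(x)=x_2^{1/\beta}$. By Theorem 3.1 and its proof, the origin is reachable if $\beta>\nu$ and unreachable if $\beta\le\nu$. The sufficient condition in [7, Remark 3.2] is $\beta>\nu+\frac12$.

The next example shows that Proposition 3.1(i) is sharp for every $\nu$.

**Example 5.2.** Write $\nu=k+\theta$, with $k\ge0$ an integer and $0<\theta\le1$. Put
$$f(s)=s^\nu\sin(\log s)\quad\text{for }s>0,\qquad f(s)=0\quad\text{for }s\le0.$$
Since $f^{(j)}(s)=O(s^{\nu-j})$ for $j\le k+1$, we have $f\in C^{k,\theta}$. Let $\Sigma$ be a closed Jordan domain that coincides with $\{x_2\ge f(x_1)\}$ near $0$ and whose boundary is smooth away from $0$. The origin is not unreachable, because one can move left from it.

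Let $s_n=e^{-\pi/2-2\pi n}$ and $x^n=(s_n,-s_n^\nu)$. For large $n$, the point $x^n$ lies in the well
$$P_n=\{x:e^{-\pi/2}s_n<x_1<e^{\pi/2}s_n,\ f(x_1)\le x_2<0\}.$$
A trajectory from $x^n$ can leave $P_n$ only by reaching height $0$. This requires length at least
$$s_n^\nu/(e^{\pi/2}s_n)^\nu=e^{-\nu\pi/2}.$$
By Lemma 3.1, $\Sigma$ does not have the recovery property.

A linear cost already detects the failure. Take $\ell=0$ and $g(x)=\lambda x_1$, with $\lambda>0$ small. The length $l$ of an optimal trajectory satisfies $l^2/(2T)\le\lambda l$, so $l\le2\lambda T<e^{-\nu\pi/2}$. Optimal curves from $x^n$ thus stay in $P_n$ and converge to the constant curve $0$. That curve has cost $0$ and is not optimal, since $t\mapsto(-\lambda t,0)$ has cost $-\lambda^2T/2$.

**Example 5.3.** Let $\nu=1$ and $0<m_1<m_2$. As in [7, Example 5.6], let $\Sigma$ be the union of $S=[-1,1]\times[-1,0]$ and the cone
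$$\{0\le x_1\le1,\ m_1x_1\le x_2\le m_2x_1\}.$$
At the origin, the cone gives a thin branch and the rectangle a wide one. So $\Sigma$ does not have the recovery property, and (H) fails at $0\in S$. Nevertheless $S$ has the recovery property, by Theorem 3.2(i) applied to the rectangle and Lemma 2.1(i).

**Example 5.4.** Consider (3.6) with $\nu\ge2$ and $N_2\ge2$. Let $\Sigma$ have $C^\infty$ boundary and coincide near $0$ with $\{x''_2\ge(x''_1)^2|x'|^2\}$. The origin is not unreachable, since one can move in the $x'$ directions.

Let $x^n$ be the point with $x'=0$ and $x''=(1/n,0,\dots,0)$, for $n$ large. As long as a trajectory from $x^n$ stays near $x^n$,
$$|\dot y''_2|\le|y'|^2|\alpha|\le4n^2y''_2|\alpha|.$$
Gronwall's lemma, used as in [7, Example 5.4], gives $y''_2\equiv0$. Then $y'\equiv0$, and $y$ is constant. So $x^n$ is unreachable. By Lemma 2.1(ii), the sequence $x^n\to0$ does not have the recovery property.

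## 6. A class of mean field games

We now let the costs depend on the distribution of the agents.

### 6.1. Setting and notation

*Couplings.* Spaces of Borel probability measures carry the narrow topology. As in [7], a *coupling* is a pair
$$(L,G)\in C\big(\mathcal P(\Sigma);C(\Sigma\times[0,T])\big)\times C\big(\mathcal P(\Sigma);C(\Sigma)\big).$$
Couplings form a Banach space with the norm $K=\max(\|L\|_\infty,\|G\|_\infty)$.

*Costs.* Let $e_t(y)=y(t)$. For $\mu\in\mathcal P(X)$, put $m^\mu(t)=e_t\sharp\mu$ and
$$F_\mu(y)=\int_0^TL[m^\mu(t)](y(t),t)\,dt+G[m^\mu(T)](y(T)).$$
Then $F_\mu\in\mathcal F$ and $\|F_\mu\|\le(T+1)K$. By dominated convergence, $\mu\mapsto F_\mu$ is continuous in norm. Curves optimal for $F_\mu$ lie in $\Gamma_C$ whenever $C\ge2\sqrt{(T+1)K}$. For each coupling we fix such a $C$.

### 6.2. Relaxed equilibria

**Definition 6.1.** Let $\mu\in\mathcal P(X)$ and $m_0=e_0\sharp\mu$. The measure $\mu$ is a *relaxed equilibrium* for $m_0$ if every curve in $\operatorname{supp}\mu$ is optimal for $F_\mu$. It is an *a.e. equilibrium* if $\mu$-almost every curve is optimal for $F_\mu$.

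Both kinds are supported in $\Gamma_C$. The first notion is that of [6] and [7, Definition 6.1]. Our main result is the following.

**Theorem 6.1.** *Let $\Sigma\subset\mathbb R^N$ be compact, let $A$ be continuous, and let $m_0\in\mathcal P(\Sigma)$ have support $S$. The following are equivalent.*

*(a) $S$ has the recovery property.*

*(b) For every coupling, there is a relaxed equilibrium for $m_0$.*

*(c) For a dense set of couplings, there is a relaxed equilibrium for $m_0$.*

*(d) For every coupling, each narrow limit of a.e. equilibria with initial distributions supported in $S$ is an a.e. equilibrium.*

*When these hold, every a.e. equilibrium with initial distribution supported in $S$ is a relaxed equilibrium.*

By Proposition 2.2, this contains [7, Theorem 6.1]. Example 5.3 shows that (a) is strictly weaker than (H), even if (H) is imposed only at points of $S$.

Before the proof we need a lemma of a type familiar from Cournot–Nash theory [3, 15]. We claim no novelty for it.

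**Lemma 6.1.** *For every $m_0$ and every coupling, there is an a.e. equilibrium.*

*Proof.* The set $\mathcal M=\{\mu\in\mathcal P(\Gamma_C):e_0\sharp\mu=m_0\}$ is compact and convex. It is nonempty because constant curves are admissible. Put
$$\Phi(\mu,\pi)=\int(E+F_\mu)\,d\pi,\qquad R(\mu)=\operatorname*{argmin}_{\pi\in\mathcal M}\Phi(\mu,\pi).$$
The function $\Phi$ is affine and lower semicontinuous in $\pi$. It is continuous in $\mu$, uniformly in $\pi$. Hence $R(\mu)$ is nonempty and convex. If $\mu_n\to\mu$ and $R(\mu_n)\ni\pi_n\to\pi$, then for every $\pi'\in\mathcal M$
$$\Phi(\mu,\pi)\le\liminf_n\Phi(\mu_n,\pi_n)\le\lim_n\Phi(\mu_n,\pi')=\Phi(\mu,\pi').$$
So $R$ has closed graph. By the Kakutani–Fan–Glicksberg theorem [2, Corollary 17.55], there is $\mu\in R(\mu)$.

The curves optimal for $F_\mu$ form a Borel subset of $\Gamma_C$, which $e_0$ maps onto $\Sigma$. The Jankov–von Neumann theorem [12, Theorem 18.1] gives a universally measurable choice of an optimal curve from each point. Let $\pi\in\mathcal M$ be the image of $m_0$ under this choice. Then
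$$\int(E+F_\mu)\,d\mu\le\Phi(\mu,\pi)=\int v_{F_\mu}\circ e_0\,d\mu.$$
Since $E+F_\mu\ge v_{F_\mu}\circ e_0$ everywhere, equality holds $\mu$-a.e. ∎

*Proof of Theorem 6.1.* Assume (a). Let $\mu_n\to\mu$ be as in (d), and let $y\in\operatorname{supp}\mu$. Each open ball around $y$ has positive $\mu_n$-measure for large $n$. Hence there are $y^n\to y$, optimal for $F_{\mu_n}$, with $y^n(0)\in S$. By Proposition 2.1(b), $y$ is optimal for $F_\mu$. So $\mu$ is a relaxed equilibrium, which proves (d). Taking $\mu_n=\mu$ gives the last assertion, and Lemma 6.1 then gives (b). Clearly (b) implies (c).

(c)⇒(a). Fix $x^n\to x$ in $S$, a functional $F\in\mathcal F$ defined by $(\ell,g)$, and $\eta>0$. Regard $(\ell,g)$ as a coupling independent of the measure. Choose a coupling within distance $\eta/(2(T+1))$ of it that has a relaxed equilibrium $\mu$ for $m_0$.

Then $\|F_\mu-F\|\le\eta/2$, so $\operatorname{supp}\mu$ is a compact set of curves that are $\eta$-optimal for $F$. Its image under $e_0$ is compact and has full $m_0$-measure, hence contains $S$. We can therefore choose $y^n\in\operatorname{supp}\mu$ with $y^n(0)=x^n$. All cluster points of $(y^n)$ lie in $\operatorname{supp}\mu$. Thus condition (c) of Proposition 2.1 holds.

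(d)⇒(a). Fix $x^n\to x$ in $S$ and $F\in\mathcal F$ defined by $(\ell,g)$. Let $y^n\in\Gamma[x^n]$ be optimal for $F$. The Dirac masses $\delta_{y^n}$ are a.e. equilibria for the coupling $(\ell,g)$. By (d), so is $\delta_y$ for any cluster point $y$ of $(y^n)$. Hence $y$ is optimal, and condition (c) of Proposition 2.1 holds again. ∎

Call $\Sigma$ *solvable* if a relaxed equilibrium exists for every $m_0\in\mathcal P(\Sigma)$ and every coupling.

**Theorem 6.2.** *A compact set $\Sigma$ is solvable if and only if (H) holds, and if and only if $x\mapsto D(x,r)$ is Hausdorff continuous for every $r>0$. If $\Sigma$ is not solvable, then for each $m_0$ with support $\Sigma$, a nonempty open set of couplings has no relaxed equilibrium.*

*In the Grushin plane, for every $\nu>0$:*

*(i) Let $\Sigma$ have continuous boundary. A relaxed equilibrium for $m_0$ exists for every coupling if and only if (W) holds at each critical point in $S=\operatorname{supp}m_0$.*

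*(ii) Sets with boundary of class $c^\nu$ are solvable. So are $x_1$-convex sets with continuous boundary, including all convex bodies.*

*(iii) Write $\nu=k+\theta$, with $k\geq0$ an integer and $0<\theta\le1$. Some closed Jordan domain with $C^{k,\theta}$ boundary is not solvable.*

*(iv) A subanalytic set is not solvable exactly when some point has a thin branch and also either has a wide branch or lies on a nondegenerate horizontal segment of $\Sigma$. In particular, subanalytic closed Jordan domains, such as simple polygons, are solvable.*

*For the dynamics (3.6):*

*(v) Sets with $C^{1,\theta}$ boundary are solvable if $0<\theta\le1$ and $\nu<1+\theta$. If $N_2\ge2$, all sets with $C^\infty$ boundary are solvable if and only if $\nu<2$.*

*Proof.* Every nonempty compact set is the support of a probability measure, and the recovery property passes to closed subsets. By Theorem 6.1, $\Sigma$ is therefore solvable exactly when it has the recovery property. Proposition 2.2 gives the two equivalences. The open set of couplings comes from the failure of Theorem 6.1(c).

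Now (i) follows from Theorem 3.1, (ii) from Proposition 3.1, and (iii) from Example 5.2. Part (iv) follows from Theorem 3.2, and (v) from Proposition 3.2 and Example 5.4. ∎

**Remark 6.1.** Nonexistence in (iii) is explicit. Take the domain of Example 5.2, with $m_0$ uniform, $L=0$, and $G=\lambda x_1$ for small $\lambda>0$. The support of a relaxed equilibrium would contain an optimal curve from each $x^n$. It would then contain their limit, which is not optimal.

### 6.3. Mild solution

As in [6, 7], the *mild solution* associated with a relaxed equilibrium $\mu$ is the pair $(u,m)$. Here $m=m^\mu$, and $u$ is the value function for the costs $L[m(t)](\cdot,t)$ and $G[m(T)]$.

**Corollary 6.1.** *Suppose $S=\operatorname{supp}m_0$ has the recovery property. For every coupling, there is a mild solution $(u,m)$. The curve $m$ is $\frac12$-Hölder in the $1$-Wasserstein distance, and the restriction of $u$ to $S\times[0,T]$ is continuous. If $\Sigma$ is solvable, then $u\in C(\Sigma\times[0,T])$.*

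*Proof.* Apply Theorems 6.1 and 4.1. The Hölder bound follows by integrating $|y(t)-y(s)|\le\Lambda C|t-s|^{1/2}$ against $\mu$. ∎

In particular, the uniform reachability assumption in [7, Corollary 6.1] can be dropped.
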